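# A CURE for Nonsmooth Denoisers: Optimal Chi-Square Risk Estimation Without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square unbiased risk estimate (CURE) of Luisier, Blu, and Wolfe requires two derivatives of the estimator being assessed. Here we remove this requirement, for any number of degrees of freedom. We first characterize the estimators whose risk can be estimated without bias, and find that soft thresholding is not among them. We then construct a band-limited CURE whose bias is exponentially small for every measurable estimator of polynomial growth. From $N$ samples, it recovers the realized mean-squared error to within $O(\sqrt{\log N/N})$ for Lipschitz denoisers and $O(\log N/\sqrt N)$ for discontinuous local ones. Matching lower bounds show that neither the rates nor the leading constants can be improved. We also obtain the exact minimax constants for pointwise soft and hard thresholding.

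## I. Introduction

Magnetic resonance (MR) images are usually stored as the magnitudes of complex measurements corrupted by Gaussian noise. Once squared and rescaled, the pixels are independent noncentral chi-square variables, and denoising amounts to estimating their noncentrality parameters. Since no clean image is available, tuning a denoiser calls for a data-driven estimate of its mean-squared error (MSE).

Luisier, Blu, and Wolfe supplied such an estimate, CURE, and proved that it is unbiased [1, Th. 1]. Their theorem assumes a continuously differentiable estimator with weakly differentiable derivatives. This is one derivative more than Stein's Gaussian estimate needs [2], and it excludes the usual thresholding rules, which are replaced in [1] by smooth approximations. The theorem also does not say how close CURE is to the MSE.

Two lines of work bear on these questions. The first mainly concerns Gaussian noise. The variance of Stein's estimate was studied by Pesquet *et al.* [3], and Bellec and Zhang [4] showed that one derivative suffices for accuracy $N^{-1/2}$. For discontinuous rules, Deledalle *et al.* [5] obtained consistency for hard thresholding by kernel smoothing, and Mikkelsen and Hansen [6] computed the boundary terms missing from Stein's formula. Recorruption methods [7], [8] need no smoothness, but are unbiased for the risk at a higher noise level.

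The second line treats the loss as a sum of unobserved variables. Wong [9] reduced its estimation to one-dimensional problems by conditioning on all samples but one, as we do. For pointwise rules, Zhang [10] showed that regular root-$N$ estimation is impossible when no unbiased estimate exists. Spectral cutoffs give nearly parametric rates for certain linear functionals in additive deconvolution [11], [12]. They also give sharp constants for analytic densities [13], by a method that we adapt. These cutoff results concern independent summands, whereas an image denoiser couples its pixels.

We know of no earlier accuracy bound or minimax result for nonsmooth denoisers in chi-square noise. We prove both, with the following asymptotic values.

| Estimator | $N\times$ minimax squared error in estimating the MSE |
|---|---|
| Residual with Jacobian energy at most $\gamma^2$ per sample | $4\gamma^2\log N$ |
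| Residual with total influence at most $\gamma^2$ per sample, possibly discontinuous | $4\gamma^2(\log N)^2$ |
| Fixed pointwise rule with a kink of size $c_1$ | $\frac4\pi p^*c_1^2(\log N)^{1/2}$ |
| Fixed pointwise rule with a jump of size $c_0$ | $\frac4{3\pi}p^*c_0^2(\log N)^{3/2}$ |

Here $p^*$ is the largest possible density of the magnitudes at the threshold. A single construction attains all four values.

Section II determines the range of exact unbiasedness. Section III introduces the band-limited CURE and bounds its bias and its error. Section IV proves its optimality, and Section V applies it to MR denoisers.

## II. The Exact Range of Chi-Square Unbiased Risk Estimation

Let $\mathbf y\sim\chi^2_K(\mathbf x)$ have $N\ge3$ independent coordinates, with $K>0$ real and known. For an estimator $\mathbf f(\mathbf y)$ of $\mathbf x$, set
$$\mathrm{MSE}=\tfrac1N\|\mathbf f-\mathbf x\|^2,\qquad g_n=f_n-(y_n-K).$$
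We call $\mathbf g$ the residual. All functions are expressed in the magnitudes $r_n=\sqrt{y_n}$, and we write $a_n=\sqrt{x_n}$.

Put $\nu=K/2-1$, $\mathcal I(z)=z^{-\nu}I_\nu(z)$, and $d\mu=r^{K-1}dr$ on $(0,\infty)$. The $\mu$-density of one magnitude is
$$q_a(r)=e^{-(r^2+a^2)/2}\,\mathcal I(ar).$$
Define
$$B=\partial_r^2+\tfrac{K-1}r\partial_r,\qquad D=B-2r\partial_r,\qquad L=r^2-K+D=e^{r^2/2}Be^{-r^2/2}.$$
The formal adjoint of $L$ in $L^2(\mu)$ is $L^*=B+2r\partial_r+r^2+K$. Bessel's equation reads $B\mathcal I(a\,\cdot)=a^2\mathcal I(a\,\cdot)$, or equivalently $L^*q_a=a^2q_a$. An operator with subscript $n$ acts on $r_n$ alone. In this notation, the estimate of [1] is
$$\mathrm{CURE}=\frac1N\sum_n\big(g_n^2+4y_n-2K-2D_ng_n\big).\tag{1}$$

The polynomial $U(y)=y^2-2(K+2)y+K(K+2)$ is unbiased for $x^2$. Unbiased risk estimates are therefore exactly the statistics $N^{-1}(\|\mathbf f\|^2-2V+\sum_nU(y_n))$ for which $\mathbb E_{\mathbf x}V=\mathbb E_{\mathbf x}[\mathbf x^T\mathbf f]$ for all $\mathbf x$.

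**Theorem 1.** *Let $\|\mathbf f\|^2$ and $V$ be integrable under every $\mathbf x$. Then $V$ yields an unbiased risk estimate if and only if*
$$\mathbb E_{\mathbf 0}[V\phi]=\sum_n\mathbb E_{\mathbf 0}[f_nB_n\phi]\tag{2}$$
*for all $\phi\in C_c^\infty(\mathbb R^N)$ that are even in each $r_n$. In particular, $V$ is unique, and equals the distribution $\sum_nL_nf_n$ on $(0,\infty)^N$.*

*Proof:* The likelihood ratio of $\mathbf x$ to $\mathbf 0$ is proportional to $\ell_{\mathbf x}=\prod_n\mathcal I(a_nr_n)$, and $B_n\ell_{\mathbf x}=x_n\ell_{\mathbf x}$. Unbiasedness thus means that (2) holds for every $\phi=\ell_{\mathbf x}$. By the integrability assumption, $(|V|+\|\mathbf f\|)e^{c\|\mathbf r\|}$ is integrable under $\mathbf x=\mathbf 0$ for every $c$. This dominates all the limits below.

If (2) holds for test functions, we apply it to smooth truncations of $\ell_{\mathbf x}$ and pass to the limit.

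Conversely, expanding $\ell_{\mathbf x}$ in powers of $\mathbf x$ gives (2) for all even monomials. Summing power series gives it for $\prod_n\cos(\omega_nr_n)$. Since $|B\cos(\omega r)|\le(K+2)\omega^2$, Fourier inversion extends it to all even test functions. The last assertion follows from $L=e^{r^2/2}Be^{-r^2/2}$. ∎

A pointwise rule with a kink or a jump at $r=\tau>0$ makes $\sum_nL_nf_n$ singular on the hyperplanes $r_n=\tau$. It therefore has no unbiased risk estimate. This applies even to the classical estimator $\max(y_n-K,0)$ studied in [14], so any substantial extension of (1) must allow some bias.

## III. A Band-Limited CURE

### A. Construction

Let $\mathcal J(z)=z^{-\nu}J_\nu(z)$. The Hankel transform $\hat u(\omega)=\int u(r)\mathcal J(\omega r)\,d\mu(r)$ is a unitary involution of $L^2(\mu)$. It preserves even Schwartz functions and turns $-B$ into multiplication by $\omega^2$ [15]. Weber's integral [16, §13.31] states that
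$$\hat q_a(\omega)=e^{-\omega^2/2}\mathcal J(a\omega).\tag{3}$$
The likelihood is thus nearly band-limited, whatever the signal.

Fix $\lambda\in(0,1)$ and a smooth even $\Phi:\mathbb R\to[0,1]$ that equals 1 on $[-\lambda,\lambda]$ and vanishes outside $[-1,1]$. For $\Omega\ge1$, let $S$ be the filter with frequency response $\Phi(\omega/\Omega)$:
$$Su(r)=\int k(r,t)u(t)\,d\mu(t),\qquad k(r,t)=\int\Phi(\omega/\Omega)\mathcal J(\omega r)\mathcal J(\omega t)\,d\mu(\omega).$$
Integration by parts in $\omega$ shows that $k$ and its $r$-derivatives decay rapidly in $t$, with bounds polynomial in $r$. Hence $Su$ is smooth and even, with polynomially bounded derivatives, whenever $u$ lies in a polynomially weighted $L^2$ space. We define
$$\mathrm{CURE}_\Omega=\frac1N\sum_n\big(g_n^2+4y_n-2K-2D_nS_ng_n\big).\tag{4}$$
All derivatives now fall on the known kernel. The denoiser itself is unchanged, and replacing $S$ by the identity gives back (1).

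Write $\|u\|_w^2=\int|u|^2w\,d\mu$. Norms and inner products of functions without a subscript are those of $L^2(\mu)$. Fix any $M\ge K+5$ and set
$$\langle r\rangle=1+|r-a|,\qquad w_a=(1+a)^{1-K}\langle r\rangle^{-M},$$
$$\varepsilon=r^2-K-a^2,\qquad\beta=\partial_r\log\mathcal I(ar).$$
In this section, constants depend only on $K$, $M$, $\lambda$, the filter profiles, and the displayed exponents. They never depend on $\mathbf x$, $N$, $\Omega$, or $\mathbf f$. For every $k$,
$$\langle r\rangle^k(q_a+|q_a'|)\le Cw_a,\qquad|\varepsilon|+r+|\beta|\le C(1+a)\langle r\rangle^2,\qquad\|1+r\|_{w_a}\le C(1+a).\tag{5}$$
The first two bounds follow from $q_a'=(\beta-r)q_a$, the elementary inequality
$$(2\langle r\rangle)^{-2}\le(1+ar)/(1+a)^2\le\langle r\rangle,$$
and the standard estimates $\mathcal I(z)\le Ce^z(1+z)^{(1-K)/2}$ and $|\mathcal I'(z)/\mathcal I(z)-1|\le C/(1+z)$. The third bound, and $\int w_a\,d\mu\le C$, follow from $\langle r\rangle^{-1}\le(1+r)/(1+a)\le\langle r\rangle$.

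The next lemma transfers filter bounds from $L^2(\mu)$ to the data distribution without losing the leading constant. It uses the finite propagation method of [17]. Let $\partial$ be $d/dr$ on its maximal domain in $L^2(\mu)$, and let $\mathcal D(u,v)=(\partial^*v,\partial u)$. This operator is self-adjoint. Moreover, $\partial^*\partial$ is the Hankel multiplier $\omega^2$, since both are self-adjoint and they agree on even Schwartz functions, which form a core for the multiplier.

**Lemma 1.** *Let $\Psi\in C_c^\infty(\mathbb R)$ and $A=\Psi(\mathcal D/\Omega)$.*

*(a) For every real $k$, $\|Av\|_{\langle\cdot\rangle^k}\le C\|v\|_{\langle\cdot\rangle^k}$.*

*(b) $\|Av\|_{q_a}\le\|\Psi\|_\infty\|v\|_{q_a}+C\Omega^{-1/4}\|v\|_{w_a}$.*

*(c) Let $v$ vanish outside a fixed compact interval. Outside any fixed neighborhood of that interval, every polynomially weighted norm of $Av$ is $O(\Omega^{-l})\|v\|$ for all $l$.*

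*Proof:* Say that an operator $G$ has reach $\rho$ if $1_EG1_F=0$ whenever $\operatorname{dist}(E,F)>\rho$.

For bounded Lipschitz $\phi$, we have $[\mathcal D,\phi](u,v)=(-\phi'v,\phi'u)$. If $|\phi'|\le1$ and $\kappa>0$, Gronwall's inequality therefore gives $\|e^{\kappa\phi}e^{it\mathcal D}v\|\le e^{\kappa|t|}\|e^{\kappa\phi}v\|$. Taking $\phi$ to be a truncated distance to $F$ and letting $\kappa\to\infty$ shows that $e^{it\mathcal D}$ has reach $|t|$.

For a continuous weight $w$, put $w^\rho(r)=\sup_{|t-r|\le\rho}w(t)$. If $G$ has reach $\rho$, then
$$\|Gv\|_w^2=\int_0^\infty\|1_{\{w>z\}}Gv\|^2dz\le\|G\|^2\int_0^\infty\|1_{\{w^\rho\ge z\}}v\|^2dz=\|G\|^2\|v\|_{w^\rho}^2.\tag{6}$$
In particular, $e^{it\mathcal D}$ has norm at most $(1+|t|)^{|k|/2}$ for the weight $\langle\cdot\rangle^k$. Writing $A=\int\psi(t)e^{it\mathcal D/\Omega}dt$, with $\psi$ a Schwartz function, proves (a) and extends $A$ to the weighted spaces.

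Split this integral at $|t|=\rho\Omega$. The outer part has norm $O((\rho\Omega)^{-l})$ on each of these spaces, and the inner part has reach $\rho$. A fixed small $\rho$ gives (c).

For (b), take $\rho=\Omega^{-1/2}$. The inner part has unweighted norm at most $\|\Psi\|_\infty+C/\Omega$, and $q_a^\rho\le q_a+C\rho w_a$ by (5). Apply (6) to the inner part, and use $q_a\le Cw_a$ for the outer part. ∎

We apply the lemma with $\Psi(z)=\Phi(z)$, $z\Phi(z)$, and $z^2\Phi(z)$, to $(u,0)$ and to $\mathcal D(u,0)=(0,u')$. Writing $|||u|||=\|u\|_{q_a}+C\Omega^{-1/4}\|u\|_{w_a}$, we obtain for $s\in\{0,1\}$
$$\begin{aligned}
\|BSu\|_{q_a}&\le\Omega^{2-s}|||u^{(s)}|||,&\qquad\|(Su)'\|_{q_a}&\le\Omega\,|||u|||,\\
\|(Su)'\|_{w_a}&\le C\Omega^{1-s}\|u^{(s)}\|_{w_a},&\|Su\|_{w_a}&\le C\|u\|_{w_a}.
\end{aligned}\tag{7}$$
By truncation at infinity, these hold whenever $\|u\|_{w_a}$ and the right-hand sides are finite.

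### B. Bias

Let $Qv=v'-(r+\beta)v$ and $p=r^{K-1}q_a$. Bessel's equation gives $\beta'+\beta^2+(K-1)\beta/r=a^2$, and direct differentiation then yields $p\,(\varepsilon+D)v=(p\,Qv)'$. Consequently,
$$\mathbb E\big[v\,(\varepsilon+D)Su\big]=-\mathbb E\big[v'\,QSu\big]\tag{8}$$
whenever $\|u\|_{w_a}$, $\|v\|_{q_a}$, and $\|v'\|_{q_a}$ are finite. The boundary term $p\,v\,QSu$ is integrable at infinity. Since $QSu=O(r)$, it is also integrable against $dr/r$ at zero. It therefore vanishes along suitable sequences at both ends.

**Lemma 2.** *For every $u$ with $\|u\|_{w_a}<\infty$,*
$$\big|\mathbb E[\varepsilon(u-Su)]\big|\le C(1+a)e^{-\lambda^4\Omega^2/2}\|u\|_{w_a}.$$

*Proof:* The expectation equals $\langle u,h\rangle$ with $h=(\mathrm{Id}-S)(\varepsilon q_a)$. By (3),
$$\widehat{\varepsilon q_a}=-(B+K+a^2)\hat q_a=e^{-\omega^2/2}\big(2a\omega\mathcal J'(a\omega)-\omega^2\mathcal J(a\omega)\big).$$
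Since $|\mathcal J(z)|+|\mathcal J'(z)|\le C(1+z)^{(1-K)/2}$, integration over $\omega\ge\lambda\Omega$ gives
$$\|h\|^2\le C(1+a)^{3-K}e^{-\lambda^3\Omega^2}.$$
By Lemma 1(a) and (5), we also have $\|h\|^2_{\langle\cdot\rangle^k}\le C(1+a)^{3-K}$ for $k=M/(1-\lambda)$. Hölder's inequality yields
$$\|h\|_{1/w_a}^2\le(1+a)^{K-1}\|h\|^{2\lambda}\|h\|_{\langle\cdot\rangle^k}^{2(1-\lambda)}\le C(1+a)^2e^{-\lambda^4\Omega^2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

For a function $X$ of the data, put $\|X\|_2^2=\mathbb EX^2$. Let $\|X\|_{(n)}$ be the same norm with $q_{a_n}$ replaced by $w_{a_n}$ in the $n$th coordinate only. It is finite for any $X$ of polynomial growth once $M$ is large enough. The estimate (4) does not depend on $M$.

**Theorem 2.** *For every measurable $\mathbf f$ with $\|g_n\|_{(n)}<\infty$ for all $n$,*
$$\big|\mathbb E\,\mathrm{CURE}_\Omega-\mathbb E\,\mathrm{MSE}\big|\le Ce^{-\lambda^4\Omega^2/2}\,\frac1N\sum_n(1+a_n)\|g_n\|_{(n)}.$$

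*Proof:* Let $\mathbb E_n$ integrate out $r_n$ alone, and define
$$\alpha_n=(\varepsilon_n+D_n)S_ng_n,\qquad b_n=\mathbb E_n[\varepsilon_n(g_n-S_ng_n)],\qquad\zeta_n=\varepsilon_n(g_n-S_ng_n)-b_n.$$
Since $f_n-x_n=\varepsilon_n+g_n$,
$$N(\mathrm{CURE}_\Omega-\mathrm{MSE})=\sum_n(4y_n-2K-\varepsilon_n^2)-2\sum_n(\alpha_n+\zeta_n+b_n).\tag{9}$$
The first sum is centered, $\mathbb E_n\zeta_n=0$, and $\mathbb E_n\alpha_n=0$ by (8) with $v=1$. Lemma 2 bounds $b_n$. ∎

### C. Accuracy

The terms of (9) are dependent, and we measure their coupling in two ways. The first uses weak derivatives, $\nabla^1_mg_n=\partial g_n/\partial r_m$. The second uses influences and needs no regularity: $\nabla^0_mg_n=g_n-\mathbb E_mg_n$ for $m\ne n$, and $\nabla_n^0g_n=g_n$. For $s\in\{0,1\}$, set
$$\Gamma_s^2=\frac1N\sum_{n,m}\|\nabla^s_mg_n\|_2^2,$$
$$\Lambda_s^2=\frac1N\sum_n(1+x_n)\Big(1+x_n+\|g_n\|_{(n)}^2+\sum_m\|\nabla^s_mg_n\|_{(n)}^2\Big).$$
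Thus $\Gamma_1^2$ is the Jacobian energy and $\Gamma_0^2$ the total influence, per sample. We have $\Gamma_s\le C\Lambda_s$, and $\Lambda_s$ will enter only through a remainder.

**Lemma 3.** *Uniformly in $a$, $\operatorname{Var}v(r)\le C\,\mathbb E\,v'(r)^2$. Hence $\Lambda_0\le C\Lambda_1$.*

*Proof:* By truncation we may assume $v$ bounded. Let $J$ be Poisson with mean $x/2$. Given $J=j$, let $y$ be central chi-square on $K+2j$ degrees of freedom, and put $H(j)=\mathbb E[v\mid J=j]$. The Poincaré inequalities for the gamma and Poisson laws [18] read
$$\operatorname{Var}(v\mid J)\le\tfrac12\mathbb E[v'^2\mid J],\qquad\operatorname{Var}H(J)\le\tfrac x2\,\mathbb E\big(H(J+1)-H(J)\big)^2.$$
Integration by parts gives $H(j+1)-H(j)=\mathbb E[v'/r\mid J=j+1]$. The square of this quantity is at most $\mathbb E[v'^2\mid J=j+1]/(K+2j)$. Finally, $\frac x2\Pr(J=j)=(j+1)\Pr(J=j+1)$, and $(j+1)/(K+2j)$ is bounded. ∎

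We can now prove the main result. Put $\Omega_N=\lambda^{-2}\sqrt{\log N}$.

**Theorem 3.** *Let $s\in\{0,1\}$ and $\Omega\ge\Omega_N$. For every $\mathbf x$ and every $\mathbf f$ with $\Lambda_s<\infty$,*
$$\|\mathrm{CURE}_\Omega-\mathrm{MSE}\|_2\le\frac{2\,\Omega^{2-s}}{\sqrt N}\big(\Gamma_s+C\Omega^{-1/4}\Lambda_s\big).\tag{10}$$

*Proof:* The operators $\Delta_m=\mathrm{Id}-\mathbb E_m$ are commuting orthogonal projections. If $\mathbb E_nZ_n=0$ for every $n$, then $\mathbb E[Z_nZ_m]=\mathbb E[\Delta_mZ_n\,\Delta_nZ_m]$. This gives an inequality of Efron–Stein type [19]:
$$\Big\|\sum_nZ_n\Big\|_2^2\le\sum_n\|Z_n\|_2^2+\sum_{m\ne n}\|\Delta_mZ_n\|_2^2.\tag{11}$$
The linear maps $g_n\mapsto\alpha_n$ and $g_n\mapsto\zeta_n$ act on $r_n$ only, so they commute with $\Delta_m$ for $m\ne n$.

(I) *Remainders.* By (5) and (7), the map $g_n\mapsto\zeta_n$ has norm at most $C(1+a_n)$ from $\|\cdot\|_{(n)}$ to $\|\cdot\|_2$. Hence (11) gives $\|\sum\zeta_n\|_2\le C\sqrt N\Lambda_0$. The same bound holds for $\sum b_n$ by Lemma 2, because $e^{-\lambda^4\Omega^2/2}\le N^{-1/2}$. It also holds for the first sum in (9), whose terms are independent with variances at most $C(1+x_n)^2$. Therefore
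$$\Big\|N(\mathrm{CURE}_\Omega-\mathrm{MSE})+2\sum_n\alpha_n\Big\|_2\le C\sqrt N\Lambda_0.\tag{12}$$
By Lemma 3, this is absorbed in the remainder of (10) for both values of $s$.

(II) *Main term for $s=0$.* For both values of $s$, (5) and (7) give
$$\|(\varepsilon+D)Su\|_{q_a}\le\Omega^{2-s}\Big(\|u^{(s)}\|_{q_a}+C\Omega^{-1/4}(1+a)\big(\|u\|_{w_a}+\|u^{(s)}\|_{w_a}\big)\Big).\tag{13}$$
Apply this with $s=0$ to each $u=\nabla_m^0g_n$. Then (11) and Minkowski's inequality give (10).

(III) *Main term for $s=1$.* Using (11) here would lose a factor $\Omega$. We instead exchange derivatives between coordinates, as in the second-order Stein formula of [4]. For $m\ne n$, we claim that
$$\mathbb E[\alpha_n\alpha_m]=\mathbb E\big[(Q_nS_n\partial_mg_n)(Q_mS_m\partial_ng_m)\big].\tag{14}$$
Condition on the other coordinates. If $g_n$ and $g_m$ are each a product of a function of $r_n$ and a function of $r_m$, then (14) follows from (8), used once in each variable. By (5), (7), and (13), both sides are bounded bilinear forms in
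$$g_n\in L^2(w_{a_n}\mu)\otimes H^1(q_{a_m}\mu),\qquad g_m\in H^1(q_{a_n}\mu)\otimes L^2(w_{a_m}\mu).$$
Sums of products are dense in these spaces, which proves (14). It follows that
$$\Big\|\sum_n\alpha_n\Big\|_2^2\le\sum_n\|\alpha_n\|_2^2+\sum_{m\ne n}\|Q_nS_n\partial_mg_n\|_2^2.$$
We bound the first sum by (13) with $s=1$. For the second, (5) and (7) give
$$\|QSu\|_{q_a}\le\Omega\big(\|u\|_{q_a}+C\Omega^{-1/4}(1+a)\|u\|_{w_a}\big).$$
Minkowski's inequality again yields (10). ∎

## IV. Optimality of the Band-Limited CURE

Fix $R>0$ and let $\mathcal X=\{\mathbf x\in\mathbb R_+^N:\|\mathbf x\|^2\le NR^2\}$. The best accuracy achievable for a given estimator is
$$\mathcal R_N(\mathbf f)=\inf_T\sup_{\mathbf x\in\mathcal X}\mathbb E_{\mathbf x}\big(T(\mathbf y)-\mathrm{MSE}\big)^2,$$
where $T$ ranges over all statistics and may depend on $\mathbf f$ and $R$. Constants may now depend on any quantity that is held fixed as $N\to\infty$.

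### A. A general lower bound

Call a probability law $P$ for $a$ *regular* if
$$\int a^4dP<R^2,\qquad\int a^8dP<\infty,\qquad dP\ge\eta(1+a)^{-K-9}d\mu\ \text{ for some }\eta>0.$$
Every law with $\int a^4dP\le R^2$ is a total variation limit of regular laws, by truncation and mixing.

Put $q_P=\int q_a\,dP(a)$. Since $q_a(r)=q_r(a)$, Jensen's inequality gives $q_P(r)\ge\eta(1+\sqrt{r^2+K})^{-K-9}$. Thus $1/q_P$ is polynomially bounded.

**Lemma 4.** *Let $P$ be regular and $\Omega=\lambda\sqrt{\log N}$. Let $g$ and $v$ be scalar functions, possibly depending on $N$ but uniformly bounded, with $v$ supported in a fixed compact subset of $(0,\infty)$. Set*
$$u=BSv,\qquad d_N=\frac{|\langle g,L^*u\rangle|}{\|u\|_{1/q_P}}.$$
*If $\|u\|_{1/q_P}\ge1$ for large $N$ and $d_N\to\infty$, then the estimator $f_n=y_n-K+g(r_n)$ satisfies*
$$\mathcal R_N(\mathbf f)\ge(4-o(1))\,d_N^2/N.$$

*Proof:* Let $\bar u=u/\|u\|_{1/q_P}$, and define $\sigma$ by $\hat\sigma=e^{\omega^2/2}\hat{\bar u}$. Then $\int\sigma\,d\mu=0$ because $\hat u(0)=0$. By (3) and the symmetry of $q$, we have $\int q_a\,\sigma(a)\,d\mu(a)=\bar u$.

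The function $\hat\sigma$ is smooth, even, and supported in $[-\Omega,\Omega]$. Each of its derivatives is $O(\Omega^Ce^{\Omega^2/2})$. Repeated integration by parts therefore gives
$$|\sigma(a)|\le C\Omega^CN^{\lambda^2/2}(1+a)^{-K-9}=o(\sqrt N)\,(1+a)^{-K-9}.$$
Fix $t_0>0$. For large $N$ and $|t|\le t_0$, the measure $dP_t=dP+tN^{-1/2}\sigma\,d\mu$ is thus a probability law, with $dP_t/dP=1+o(1)$ uniformly.

Draw the $a_n$ independently from $P_t$. By Chebyshev's inequality, $\mathbf x\in\mathcal X$ with probability $1-o(1)$. The magnitudes are independent with density $q_P+tN^{-1/2}\bar u$, so their total Fisher information about $t$ is $1+o(1)$.

The van Trees inequality [20] bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. With the squared-cosine prior on $[-t_0,t_0]$, it shows that every statistic $\hat t$ satisfies
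$$\sup_{|t|\le t_0}\mathbb E_t(\hat t-t)^2\ge\big(1+\pi^2/t_0^2+o(1)\big)^{-1}.\tag{15}$$

Now consider $Z=\mathrm{MSE}-\|\mathbf f\|^2/N=N^{-1}\sum_n(x_n^2-2x_nf_n)$. Its variance is $O(1/N)$. Since $L^*q_a=a^2q_a$, its mean is
$$z(t)=z(0)+\kappa t/\sqrt N,\qquad\kappa=-\langle U(r^2),\bar u\rangle-2\langle g,L^*\bar u\rangle.$$
The first inner product is at most $\|U(r^2)\|_{q_P}<\infty$ in absolute value. Hence $|\kappa|=2d_N+O(1)$.

Given $T$, let $\hat t$ be the projection of $\sqrt N\,(T-\|\mathbf f\|^2/N-z(0))/\kappa$ onto $[-t_0,t_0]$. Then
$$|\hat t-t|\le\frac{\sqrt N}{|\kappa|}|T-\mathrm{MSE}|\,1_{\{\mathbf x\in\mathcal X\}}+\frac{\sqrt N}{|\kappa|}|Z-z(t)|+2t_01_{\{\mathbf x\notin\mathcal X\}}.$$
The last two terms tend to zero in mean square, uniformly in $t$. We compare with (15), and then let $t_0\to\infty$. ∎

### B. Sharpness of the main theorem

Let $\mathcal F_s$ be the class of estimators with $\Gamma_s\le\gamma$ and $\Lambda_s\le\bar\Lambda$ at every $\mathbf x\in\mathcal X$. Its members need not be pointwise or local.

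**Theorem 4.** *Let $s\in\{0,1\}$ and $\gamma>0$, and fix $\bar\Lambda$ sufficiently large in terms of $K,M,R,\gamma$. Then*
$$\sup_{\mathbf f\in\mathcal F_s}\mathcal R_N(\mathbf f)=(4+o(1))\,\gamma^2\,\frac{(\log N)^{2-s}}N.$$
*The estimate $\mathrm{CURE}_{\Omega_N}$ attains this value up to a factor $\lambda^{-8}$, which can be made arbitrarily close to 1.*

*Proof:* The upper bound is Theorem 3. For the lower bound, take a regular $P$, a number $\gamma_1\in(0,\gamma)$, and a nonzero $\chi\ge0$ in $C_c^\infty(0,\infty)$. With $\Omega=\lambda\sqrt{\log N}$ and $\omega_0=\lambda^2\Omega$, set
$$g(r)=\sqrt2\,\gamma_1\omega_0^{-s}\cos(\omega_0r),\qquad v(r)=\chi(r)\cos(\omega_0r).$$
By the Riemann–Lebesgue lemma, $\mathbb E\cos(2\omega_0r)\to0$ uniformly for $a$ in compact sets. Markov's inequality then shows that $\Gamma_s\to\gamma_1$ uniformly on $\mathcal X$. Also $\Lambda_s^2\le C(1+R^2)(1+\gamma^2)$, with $C$ depending only on $K$ and $M$. The estimator therefore belongs to $\mathcal F_s$ for large $N$.

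We have $\|(B+\omega_0^2)v\|=O(\Omega)$, and $\omega^2-\omega_0^2\ge(\lambda^2-\lambda^4)\Omega^2$ wherever $\Phi(\omega/\Omega)\ne1$. Thus $\|v-Sv\|=O(1/\Omega)$. By Lemma 1(a) and Cauchy–Schwarz, $v-Sv=O(\Omega^{-1/2})$ in every polynomially weighted norm. In all these norms, Lemma 1(a) then gives
$$u=SBv=-\omega_0^2v+O(\Omega^{3/2}),\qquad Bu=-\omega_0^2u+O(\Omega^3),\qquad u'=O(\Omega^3).$$
Hence $L^*u=\omega_0^4v+o(\Omega^4)$. Averaging the squared cosines, we obtain
$$d_N^2=(1+o(1))\,\gamma_1^2\,\omega_0^{4-2s}\,\frac{(\int\chi\,d\mu)^2}{\int\chi^2/q_P\,d\mu}.$$
The last ratio approaches 1 as $\chi$ approximates $q_P$. Apply Lemma 4, and let $\gamma_1\uparrow\gamma$ and $\lambda\uparrow1$. ∎

### C. Soft and hard thresholding

The worst case in Theorem 4 varies with $N$. A logarithmic penalty is nevertheless present for ordinary, fixed thresholding rules.

Let $f_n=y_n-K+g(r_n)$, where $g$ is $C^2$ on each side of a point $\tau>0$, with one-sided limits there. Assume that $g$, $g'$, and $g''$ are bounded on each side, and that $g'(0)=0$. Denote by $c_0$ and $c_1$ the jumps of $g$ and $g'$ at $\tau$, and put
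$$p^*=\sup\Big\{\tau^{K-1}q_P(\tau):\int a^4dP\le R^2\Big\}.$$

**Theorem 5.** *As $N\to\infty$,*
$$N\,\mathcal R_N(\mathbf f)\sim\begin{cases}\dfrac4\pi\,p^*c_1^2\,(\log N)^{1/2},&c_0=0,\ c_1\ne0,\\[2mm]\dfrac4{3\pi}\,p^*c_0^2\,(\log N)^{3/2},&c_0\ne0.\end{cases}$$
*The estimate $\mathrm{CURE}_{\Omega_N}$ attains these values up to a factor $\lambda^{-6}$.*

*Proof:* Fix $\delta\in(0,\tau/4)$. Using a smooth cutoff, write $g=v+g_1$, where $v$ is supported in $[\tau-\delta,\tau+\delta]$ and $g_1$ is $C^2$ with $Bg_1$ bounded. Green's formula on the two sides of $\tau$ gives
$$-\omega^2\hat v(\omega)=\tau^{K-1}\big(c_1\mathcal J(\tau\omega)-c_0\,\omega\mathcal J'(\tau\omega)\big)+h(\omega),\qquad h\in L^2(\mu).$$
For a fixed phase $\vartheta$, the Bessel asymptotics are
$$\big(\mathcal J(z),-\mathcal J'(z)\big)=\sqrt{2/\pi}\,z^{(1-K)/2}\big[(\cos(z-\vartheta),\sin(z-\vartheta))+O(1/z)\big].$$
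Therefore
$$W(\Omega):=\int_0^\Omega\omega^4\hat v^2\,d\mu\sim\begin{cases}\tau^{K-1}c_1^2\,\Omega/\pi,&c_0=0,\\\tau^{K-1}c_0^2\,\Omega^3/(3\pi),&c_0\ne0.\end{cases}\tag{16}$$
For $u=BSv$, Plancherel's identity gives
$$W(\lambda\Omega)\le\|u\|^2\le\langle v,Bu\rangle\le W(\Omega).\tag{17}$$
By Lemma 1(c), all polynomially weighted norms of $u$ outside $[\tau-2\delta,\tau+2\delta]$ are $O(1)$. By (5), $q_a(r)+|q_a'(r)|\le C(1+r)$ uniformly in $a$. For regular $P$ and small $\delta$, it follows that
$$\|u\|_{q_a}^2\le(q_a(\tau)+C\delta)\|u\|^2+O(1),\qquad\|u\|_{1/q_P}^2\le\frac{\|u\|^2}{q_P(\tau)-C\delta}+O(1),\tag{18}$$
where $C$ does not depend on $\delta$. The same localization shows that $\|u\|_{1/q_P}\to\infty$.

(I) *Upper bound.* Take $\Omega=\Omega_N$. The function $BSg_1=SBg_1$ has bounded $w_a$-norm. By (7), $\|(Sg)'\|_{w_a}$ is $O(1)$ if $c_0=0$ and $O(\Omega)$ otherwise, hence $o(\sqrt{W(\Omega)})$ in both cases. Thus, uniformly in $a_n$,
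$$\|\alpha_n\|_2\le\|u\|_{q_{a_n}}+(1+a_n)\,o\big(\sqrt{W(\Omega)}\big).$$
The $\alpha_n$ are independent and centered. Equations (12), (17), and (18) give, uniformly on $\mathcal X$,
$$N\,\|\mathrm{CURE}_{\Omega_N}-\mathrm{MSE}\|_2^2\le4\big(\tau^{1-K}p^*+C\delta+o(1)\big)W(\Omega_N).$$

(II) *Lower bound.* Take $\Omega=\lambda\sqrt{\log N}$, and write
$$\langle g,L^*u\rangle=\langle v,Bu\rangle+\langle Bg_1+(r^2+K)g,u\rangle+2\langle rg,u'\rangle.$$
All polynomially weighted norms of $u$ are $O(\sqrt{W(\Omega)})$, so the second term has this order. If $c_0=0$, so does the third, after integration by parts. If $c_0\ne0$, note that $u$ is unchanged by the filter of bandwidth $\Omega/\lambda$. Lemma 1(a) then bounds the third term by $O(\Omega\sqrt{W(\Omega)})=o(W(\Omega))$. By (17) and (18),
$$d_N^2\ge\big(q_P(\tau)-C\delta-o(1)\big)W(\lambda\Omega),$$
and Lemma 4 applies.

To conclude, insert (16) into both bounds, let $\delta\downarrow0$ and $\lambda\uparrow1$, and take the supremum over regular $P$. ∎

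For example, $\max(y_n-K,0)$ has $\tau=\sqrt K$ and $c_1=2\sqrt K$, so that $\mathcal R_N\sim16Kp^*\sqrt{\log N}/(\pi N)$. No statistic estimates its MSE at the rate $N^{-1/2}$ uniformly over $\mathcal X$, in contrast with soft thresholding in Gaussian noise [4].

## V. Application to Magnitude MR Image Denoising

Rescaled squared-magnitude MR data correspond to $K=2$. We take $\Omega=\Omega_N$ and $\mathbf x\in\mathcal X$.

### A. Magnitude-domain denoisers

Let $f_n=h_n(\mathbf r)^2$, where each $h_n$ is $\ell$-Lipschitz for the Euclidean norm and $|h_n-r_n|\le\ell$. Total variation denoising with a fixed weight is an example, although each output may depend on the whole image. Then $|g_n|+\|\nabla g_n\|\le C_\ell(1+r_n)$, and (5) gives $\Lambda_1\le C_\ell(1+R)$. By Theorem 3,
$$\|\mathrm{CURE}_\Omega-\mathrm{MSE}\|_2\le C_\ell(1+R)\sqrt{\log N/N}.$$

### B. Transform-domain thresholding

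Consider a filterbank as in [1], with finitely many fixed, finitely supported filters and with the lowpass bias removed. Let each highpass coefficient $w$, with variance proxy $\bar w$, be processed by a measurable rule satisfying $|\theta(w,\bar w)-w|\le\ell\sqrt{\bar w}$. This covers hard thresholding, soft thresholding, and the elementary shrinkage functions of [1], without any smoothing.

Each $g_n$ depends on a bounded number of samples, and is bounded by a constant times the sum of their magnitudes. Each sample also affects a bounded number of outputs. Hence $\Lambda_0\le C(1+R)$, and
$$\|\mathrm{CURE}_\Omega-\mathrm{MSE}\|_2\le C(1+R)\log N/\sqrt N.$$

Exact unbiasedness already fails for one level of unsmoothed CUREshrink. There,
$$f_{1,2}=\tfrac12(y_1+y_2\pm\theta)-K,$$
where $\theta$ is the soft threshold of $y_1-y_2$ at level $t\sqrt{y_1+y_2}$, with $t>0$. Put $\phi=y_1-y_2-t\sqrt{y_1+y_2}$. Along $\phi=0$, the singular part of $L_1f_1+L_2f_2$ is
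$$2\big(y_1(\partial_{y_1}\phi)^2-y_2(\partial_{y_2}\phi)^2\big)\delta(\phi)=\frac{t^3}{2\sqrt{y_1+y_2}}\,\delta(\phi)\ne0.$$
Theorem 1 therefore rules out an unbiased risk estimate.

### C. Linear expansion of thresholds

Following [1], let $\mathbf g=\sum_{i=1}^Ic_i\mathbf g^{(i)}$. Then (4) is a convex quadratic in $\mathbf c$. Let $\hat{\mathbf c}$ minimize it over $[-1,1]^I$.

**Corollary 1.** *For $s\in\{0,1\}$,*
$$\mathbb E\Big[\mathrm{MSE}(\hat{\mathbf c})-\min_{\mathbf c\in[-1,1]^I}\mathrm{MSE}(\mathbf c)\Big]\le C\,\frac{(\log N)^{1-s/2}}{\sqrt N}\sum_{i=1}^I\Lambda_s(\mathbf g^{(i)}).$$

*Proof:* By (9), $E(\mathbf c)=\mathrm{CURE}_\Omega(\mathbf c)-\mathrm{MSE}(\mathbf c)$ is affine in $\mathbf c$. The excess MSE is at most the oscillation of $E$ over the cube. This equals $2\sum_i|E(\mathbf e_i)-E(\mathbf 0)|$, where the $\mathbf e_i$ are the coordinate vectors. Theorem 3 bounds each term. ∎

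## VI. Conclusion

We have extended chi-square risk estimation from twice differentiable estimators to measurable ones. Exact unbiasedness is then impossible in general, but filtering the residual inside the correction term of CURE leaves an exponentially small bias. With a bandwidth of order $\sqrt{\log N}$, the resulting estimate of the realized MSE is minimax optimal, including the leading constant. This holds both over broad classes of coupled denoisers and for individual thresholding rules.

As in [1], the noise level is known, the samples are independent, and the error is measured on squared magnitudes. Evaluating (4) requires one scalar integral per pixel, and its numerical cost and finite-sample performance remain to be studied.
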